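# A short proof of finiteness and correctness for a simplicial covering algorithm for concave minimization over a polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Meyer's theorem that his simplicial covering algorithm finds a global minimizer of a concave function over a nonempty polytope in finitely many iterations. A single extremal argument shows that the simplices not yet refined always cover the initial simplex. The proof uses neither linear programming duality, nor monotonicity of the lower bounds, nor continuity of the objective function. The polytope need not be full-dimensional, and the function need only be real-valued and concave on the initial simplex.

**Key Words:** concave minimization, simplicial covering, finite termination.

**Résumé**

Nous donnons une preuve courte du théorème de Meyer selon lequel son algorithme de recouvrement simplicial trouve, en un nombre fini d'itérations, un minimum global d'une fonction concave sur un polytope non vide. Un seul argument extrémal montre que les simplexes non encore raffinés recouvrent toujours le simplexe initial. La preuve n'utilise ni la dualité, ni la monotonie des bornes inférieures, ni la continuité de la fonction. Le polytope peut être d'intérieur vide, et il suffit que la fonction soit réelle et concave sur le simplexe initial.

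**Mots clés :** minimisation concave, recouvrement simplicial, terminaison finie.

## 1 Introduction

We consider the problem

$$(CP)\qquad \min\{f(x)\mid x\in P\},$$

where $f$ is concave and $P=\{x\in\mathbb R^n: Ax\le b\}$ is a nonempty polytope. Some extreme point of $P$ is optimal, so it is natural to ask for branch-and-bound methods that solve $(CP)$ exactly in finitely many steps.

Simplicial branch-and-bound goes back to Horst [4]. It partitions a simplex with respect to one of its points. When that point is the solution of the bounding problem, convergence was established by Locatelli and Raber [7]. Kuno and Buckland [5] gave a simpler convergence proof using a modified relaxation.

Covering methods let the subdivision point lie outside the set being subdivided. The resulting sets overlap, and the same set may be produced repeatedly. Zwart [13] showed that the conical method of Tuy [12] can cycle, and Meyer [8] showed that it finds an optimal solution nonetheless. Finite conical covering algorithms were given by Meyer [9] and by Meyer and Jaumard [11]. Our subject is the simplicial algorithm of Meyer [10], whose subdivision points are all extreme points of $P$. Theorem 1 of [10] states that this algorithm stops and returns a global minimizer.

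The original proof, which is the only one we know, has four ingredients:

1. A computation in barycentric coordinates shows that the sons of a simplex cover it.
2. Duality and complementary slackness show that lower bounds do not decrease from father to son.
3. If the output is not optimal, continuity of $f$ provides a better feasible point in general position.
4. An infinite chain of simplices containing that point is constructed. A second coordinate computation shows that their affine underestimators increase strictly at the point, so that the chain neither repeats nor is cut by the anti-cycling rule.

In this paper we prove the same theorem for the same algorithm without the second and third ingredients. The first and fourth are replaced by one short geometric statement, Proposition 1, which involves neither the polytope, nor concavity, nor the algorithm. It supplies the usual invariant of branch-and-bound: a feasible point better than the final incumbent always lies in a simplex waiting to be processed. The argument also applies directly when $P$ has empty interior, as happens in flow problems, whereas the third ingredient above requires $P$ to be full-dimensional.

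The idea of comparing underestimators at a point in general position is taken from [10]. It is akin to the perturbation method of Charnes [3] for the simplex algorithm. The ray construction in Proposition 1 is a standard device of convex geometry (see, e.g., [1]). What we add is the extremal formulation, and the observation that it suffices to prove the whole theorem. The conical papers [8, 9, 11] treat other algorithms, and we have not compared their proofs with ours.

Section 2 defines the operations of the algorithm and proves the covering result. Section 3 states the algorithm, Section 4 proves the theorem, and Section 5 concludes.

## 2 Basic operations

The operations below are those of [10]. Throughout, a *simplex* is a closed $n$-dimensional simplex of $\mathbb R^n$, with $n\ge1$.

### 2.1 Initial simplex

We fix any simplex $S_0\supseteq P$ and assume only that $f:S_0\to\mathbb R$ is concave. The choice made in [10] is

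$$S_0=\Big\{x:\ x_i\ge \min_{u\in P}u_i\ \ (i=1,\dots,n),\quad \sum_i x_i\le\max_{u\in P}\sum_i u_i\Big\},$$

which is a simplex except in the trivial case where $P$ is a single point. All simplices and subdivision points considered below lie in $S_0$.

### 2.2 Lower bound

For a simplex $S$, let $f_S$ be the affine function on $\mathbb R^n$ that agrees with $f$ at the vertices of $S$. Put

$$\alpha(S)=\min\{f_S(x)\mid x\in S\cap P\},$$

and let $\omega(S)$ be a minimizer. If $S\cap P$ is empty, then $\alpha(S)=+\infty$. Concavity gives $f_S\le f$ on $S$, so

$$\alpha(S)\le f(x)\qquad\text{for all }x\in S\cap P. \tag{1}$$

### 2.3 Subdivision

#### 2.3.1 Radial subdivision

Let $S$ have vertices $v^0,\dots,v^n$, and let $\lambda_0,\dots,\lambda_n$ be its barycentric coordinates, viewed as affine functions on $\mathbb R^n$. Let $w$ be a point, not necessarily in $S$. For each $k$ with $\lambda_k(w)>0$, replacing $v^k$ by $w$ gives a simplex. These simplices are the *sons* of $S$ with respect to $w$. If $w$ is a vertex of $S$, the only son is $S$ itself.

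#### 2.3.2 Subdivision point

Suppose that $S$ meets $P$. The constraints of $Ax\le b$ that are active at $\omega(S)$ define a face of $P$. The subdivision point $\omega'(S)$ is an extreme point of this face that minimizes $f_S$ over the face. In particular, it is an extreme point of $P$. Since the face contains $\omega(S)$,

$$f_S(\omega'(S))\le\alpha(S). \tag{2}$$

#### 2.3.3 Covering result

Let $\mathcal G$ be a family of simplices. We call $S\in\mathcal G$ *refined* if there is a point $w$ with $f(w)>f_S(w)$ such that all sons of $S$ with respect to $w$ belong to $\mathcal G$. The other members of $\mathcal G$ are its *leaves*.

**Proposition 1** *If $\mathcal G$ is finite, its leaves cover every simplex of $\mathcal G$.*

**Proof.** The union of the leaves is closed, and the boundaries of the members of $\mathcal G$ have total volume zero. By density, it is therefore enough to cover each point $y$ that lies in some member of $\mathcal G$ but on none of these boundaries. Among the members containing $y$, choose $S$ with $f_S(y)$ largest. We claim that $S$ is a leaf.

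Suppose that $S$ is refined by means of a point $w$. Extend the segment from $w$ to $y$ beyond $y$ until it reaches the boundary of $S$, at a point $z$. (If $w=y$, take any boundary point $z$.) Then

$$y=tw+(1-t)z\quad\text{with }0<t\le1,$$

and $\lambda_k(z)=0$ for some $k$. Since $t\lambda_k(w)=\lambda_k(y)>0$, replacing $v^k$ by $w$ gives a son $T\in\mathcal G$. The point $z$ lies in the facet of $S$ opposite $v^k$. This is also a facet of $T$, and $f_T=f_S$ on it. Hence $y\in[w,z]\subseteq T$ and

$$f_T(y)-f_S(y)=t\,\big(f(w)-f_S(w)\big)>0,$$

contrary to the choice of $S$. □

## 3 Algorithm

We restate the algorithm of [10], keeping its step numbers. It maintains an incumbent $\overline x$ of value $\overline f$, a bound $\underline f$, and three sets of simplices. The set $\mathcal New$ holds the simplices just generated, $\mathcal Cover$ those awaiting selection, and $\mathcal Done$ those selected since $\underline f$ last changed. All ties are broken arbitrarily.

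**Step 1 (initialization).** Put $\mathcal New=\{S_0\}$, $\mathcal Cover=\mathcal Done=\emptyset$, $\underline f=-\infty$ and $\overline f=+\infty$.

**Step 2 (fathoming).** Compute $\alpha(S)$ for each $S\in\mathcal New$, and delete $S$ from $\mathcal New$ if $\alpha(S)\ge\overline f$.

**Step 3 (anti-cycling).** Replace $\mathcal New$ by $\mathcal New\setminus\mathcal Done$.

**Step 4 (subdivision points).** For each $S\in\mathcal New$, compute $\omega'(S)$; if $f(\omega'(S))<\overline f$, put $\overline x=\omega'(S)$ and $\overline f=f(\overline x)$. If $\underline f=\overline f$, stop with output $\overline x$. Otherwise insert the members of $\mathcal New$ into $\mathcal Cover$.

**Step 5 (selection).** If $\mathcal Cover$ is empty, stop with output $\overline x$. Otherwise take out of $\mathcal Cover$ a simplex $\tilde S$ with the least value of $\alpha$. If $\alpha(\tilde S)>\underline f$, empty $\mathcal Done$ and put $\underline f=\alpha(\tilde S)$. In either case, insert $\tilde S$ into $\mathcal Done$.

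**Step 6 (subdivision).** Let $\mathcal New$ consist of the sons of $\tilde S$ with respect to $\omega'(\tilde S)$, and go to Step 2.

## 4 Finiteness result

**Theorem 1** *Let $P$ be a nonempty polytope contained in the simplex $S_0$, and let $f:S_0\to\mathbb R$ be concave. Then the algorithm of Section 3 stops after finitely many iterations, and its output minimizes $f$ over $P$.*

**Proof.** *Termination.* Every vertex of a generated simplex is an extreme point of $P$ or of $S_0$. Hence only finitely many simplices, and finitely many values of $\alpha$, can occur. The set $\mathcal Done$ is emptied only when $\underline f$ rises to one of these values, and $\underline f$ never falls, so this happens finitely often. From the last time on, each selected simplex stays in $\mathcal Done$, and Step 3 keeps it from returning to $\mathcal Cover$. Thus there are only finitely many selections, and the algorithm stops.

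*Optimality.* Let $\gamma$ be the final value of $\overline f$. Then $\overline f\ge\gamma$ throughout the run, and $f(w)\ge\gamma$ for every subdivision point $w$ computed in Step 4. Suppose that $f(x)<\gamma$ for some $x\in P$.

Consider the start of any execution of Step 5. Let $\mathcal G$ consist of $S_0$ and all sons generated so far, including the deleted ones. By Proposition 1, $x$ lies in a leaf $S$ of $\mathcal G$, and $\alpha(S)<\gamma$ by (1). If $S$ had been selected earlier, then by (2) its subdivision point $w$ would satisfy

$$f_S(w)\le\alpha(S)<\gamma\le f(w),$$

and $S$ would be refined. So $S$ has never been selected. When it was generated, it passed Step 2 because $\alpha(S)<\gamma\le\overline f$, and it passed Step 3 because $\mathcal Done$ contains only selected simplices. Therefore $S\in\mathcal Cover$.

It follows that Step 5 never stops the algorithm, and that it always selects a simplex with $\alpha(\tilde S)<\gamma$. Hence $\underline f<\gamma\le\overline f$ throughout the run, and Step 4 never stops the algorithm either. This contradicts termination.

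Thus $\gamma\le f(x)$ for all $x\in P$. In particular $\gamma$ is finite, so it is the value of the output $\overline x\in P$, which is therefore optimal. □

**Remark 1.** The discussion in [10, Section 2.3.3] also allows a simplex to be eliminated once an improved incumbent gives $\alpha(S)\ge\overline f$. Such deletions may be made at any time. They do not affect the termination argument, and they never remove the leaf used above.

**Remark 2.** The proof uses only (1), (2), and the facts that $\alpha(S)$ is determined by $S$ and that $\omega'(S)$ is an extreme point of $P$. All four still hold if $\alpha(S)$ is redefined as the minimum of $f_S$ over the whole of $P$, as in Benson [2] and Kuno and Nagai [6], and $\omega'(S)$ as an extreme point attaining it. Theorem 1 therefore also holds for this variant, which solves one linear program per simplex instead of two, at the price of a possibly weaker bound.

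## 5 Conclusion

Meyer's algorithm terminates by a counting argument. It is correct because the leaves of a finite family of simplices cover the whole family. Neither fact depends on the monotonicity of the lower bounds. The proof is valid whether or not the subdivision process can cycle, and it does not settle the question, raised in [10], of whether Step 3 can be omitted.
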